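# Appointment Templates Within a Constant of Optimal Under Schedule-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

This paper asks how closely an overbooking template should follow the time-of-day curve of patient attendance. We use the fixed-slot model of Kong, Li, Liu, Teo and Yan, with unit consultation times and no empty slots, and we minimize expected waiting, idle and overtime cost under independent show-ups. The show-up curve is assumed to have a bounded number of monotone pieces and to stay away from 0 and 1, and the number of patients stays a fixed fraction below capacity. We show that an explicit rule, which sets the booking rate of a slot from its own show-up probability and one common price, gives a template within an additive constant of optimal. The constant does not depend on the length of the session. As a function of the show-up probability, the rate is a unimodal devil's staircase: it is continuous, yet rational and locally constant outside a set of Hausdorff dimension zero. Inside each step, away from its ends, every optimal template repeats one evenly spread pattern, with a bounded number of exceptions.

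*Key words*: Appointment Scheduling; Patient No-shows; Overbooking; Decision-Dependent Uncertainty; Balanced Sequences

## 1. Introduction

A clinic manager knows that four patients in five keep an 8am appointment and that only two in five keep one at noon. She therefore double-books rarely in the early morning and more often later. Can she choose the amount of overbooking at 10am from the attendance at 10am alone? And should that amount change whenever attendance does?

Kong et al. (2020) document such time-of-day effects in the United States and Chile, and build them into a distributionally robust scheduling model. Moving an appointment changes the probability that it is kept, so their problem is nonconvex. They search for a local solution with dual prices, round it to a template, and compare templates by expected cost. Their experiments show large savings in some cases and none in others. They also show that a higher waiting cost can lead to *more* front-loading.

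Little theory is available for this setting. Discrete convexity gives exact methods when show-up probabilities do not move with the schedule (Kaandorp and Koole 2007, Begen and Queyranne 2011; see also Zacharias and Yunes 2020). For time-varying probabilities, LaGanga and Lawrence (2012) use enumeration and a heuristic, and Wang et al. (2020) use stochastic integer programming. Khalilpourazari and Hashemi Doulabi (2026) solve a richer model exactly for up to 14 patients. To our knowledge, the form of optimal templates in a long session with varying attendance has not been studied.

We study it for expected cost under independent show-ups, with unit consultation times and no empty slots. The attendance curve is piecewise monotone and stays away from 0 and 1, and the session is booked below capacity (Assumption 1). In this setting the paper makes three contributions.

First, a local rule loses only a constant. Total cost grows linearly with the number of slots, while the loss of the rule stays bounded. The curve may rise, fall, jump, or have a dome or U shape.

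Second, the rule does not follow the curve smoothly. It locks onto rational rates, such as four patients per three slots, and holds each over an interval of show-up probabilities. Exactly optimal templates lock in the same way.

Third, under the rule a higher waiting cost moves bookings from reliable hours to unreliable ones. This gives more front-loading when attendance rises and less when it falls.

Two lines of work are closest to ours. Zhou et al. (2021) use random-walk maxima to show that equal spacing is asymptotically optimal when durations are exogenous. Armony et al. (2019) obtain fluid- and diffusion-scale optimal schedules for a constant no-show probability, under a different scaling of costs. Our uncertainty is endogenous, and we bound the total, unscaled loss.

The second line begins with Hajek (1985), who showed that evenly spread sequences are optimal for admitting customers to a stationary queue at a given rate; see also Altman et al. (2003). Our rounding is taken from that work. Gaujal et al. (2006) observed fractal behavior of optimal routing policies numerically. Locking at all rationals is classical in statistical physics (Bak and Bruinsma 1982, Aubry 1983). The main new step here is a lower bound that remains accurate to a constant while the curve passes through the steps of the staircase, however many there are.

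Section 2 states the model. Section 3 gives the rule and its guarantee, Section 4 analyzes optimal templates, and Section 5 concludes. Proofs are in the appendices.

## 2. The Model

A single provider sees $m$ patients in a session of $n$ unit slots. A schedule is a vector $\mathbf s=(s_0,\dots,s_m)$, and patient $i$ is booked at time $g_i=s_0+\dots+s_{i-1}$. Let

$$\Omega=\Big\{\mathbf s\in\{0,1\}^{m+1}:\sum_i s_i=n\Big\},\qquad \bar\Omega=\Big\{\mathbf s\in[0,1]^{m+1}:\sum_i s_i=n\Big\}.$$

The elements of $\Omega$ are the fixed-slot *templates* of Kong et al. (Section 4.3). Its convex hull $\bar\Omega$ allows appointments at arbitrary times, at most one slot apart. Positive integers $x_0,\dots,x_{n-1}$ with sum $m$ define a template that books $x_t$ patients at time $t$.

The show-up indicators $b_i$ are independent, with $P(b_i=1)=p(g_i)$ for a given curve $p:[0,n]\to(0,1)$. Each consultation takes one slot. Thus $W_1=0$ and $W_{i+1}=(W_i+b_i-s_i)^+$ are the waiting times, and $W_{m+1}$ is the overtime. With waiting, idle and overtime cost rates $c_w>0$, $c_I>0$ and $c_O\ge0$, we minimize

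$$F(\mathbf s)=E\Big[c_w\sum_{i=1}^m b_iW_i+c_OW_{m+1}+c_I\Big(n+W_{m+1}-s_0-\sum_{i=1}^m b_i\Big)\Big].\tag{1}$$

This is the expectation of the cost function of Kong et al. We do not address their worst-case criterion.

**Assumption 1.** For some $\varepsilon\in(0,1/2)$ and some integer $L$:

1. $p$ takes values in $I=[\varepsilon,1-\varepsilon]$;
2. $[0,n]$ splits into at most $L$ intervals, on each of which $p$ is monotone;
3. $n\le m\le(1-\varepsilon)\sum_{t=0}^{n-1}1/p(t)$.

The sum in the last condition is the number of bookings that would fill every slot on average. Throughout, $C$ and $c$ denote positive constants that depend only on $\varepsilon$, $L$ and the cost rates. Their values may change from line to line.

## 3. A Local Booking Rule

### 3.1. The Cost of a Steady Booking Rate

Suppose that patients with a common show-up probability $p$ are booked $1/r$ time units apart, where $pr<1$. Let $S_k$ be the sum of the first $k$ terms of an i.i.d. Bernoulli$(p)$ sequence. The stationary waiting time is distributed as $\max_{k\ge0}(S_k-k/r)$.

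Spitzer's (1956) formula states that a random walk $X_k$ with $X_0=0$ and i.i.d. integrable steps satisfies $E\sup_kX_k=\sum_{k\ge1}E[X_k^+]/k$. The stationary cost per slot is therefore

$$\begin{aligned}\phi(p,r)&=c_wp\,E\max_{k\ge0}(rS_k-k)+c_I(1-pr)\\&=c_wp\sum_{k\ge1}E\Big(\frac{rS_k}{k}-1\Big)^++c_I(1-pr).\end{aligned}\tag{2}$$

This function is convex in $r$, with left and right derivatives

$$\begin{aligned}\phi^-(p,r)&=c_wp\sum_{k\ge1}E\Big[\frac{S_k}{k};\,rS_k>k\Big]-c_Ip,\\ \phi^+(p,r)&=c_wp\sum_{k\ge1}E\Big[\frac{S_k}{k};\,rS_k\ge k\Big]-c_Ip.\end{aligned}\tag{3}$$

For $r\ge1$, the two derivatives differ exactly when $r$ is rational.

### 3.2. The Template and Its Guarantee

Given a price $\lambda$ per booking, let $r_\lambda(p)$ minimize $\phi(p,r)-\lambda r$ over $1\le r<1/p$. It is the unique $r$ with

$$\phi^-(p,r)\le\lambda\le\phi^+(p,r),\tag{4}$$

where the left inequality is dropped if $r=1$. Choose $\lambda\ge-c_I$ so that the rates $r_t=r_\lambda(p(t))$ satisfy

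$$\sum_{t=0}^{n-1}r_t=m.\tag{5}$$

Put $R_t=r_0+\dots+r_{t-1}$. For a phase $\theta\in[0,1)$, define the template $\mathbf x^\theta$ by

$$x_t^\theta=\lfloor R_{t+1}+\theta\rfloor-\lfloor R_t+\theta\rfloor.\tag{6}$$

**Theorem 1.** *Under Assumption 1, equation (5) has a solution $\lambda\ge-c_I$. For any such solution, let $V=\sum_{t=0}^{n-1}\phi(p(t),r_t)$. Then*

$$V-C\le\inf_{\bar\Omega}F\le\min_{\Omega}F\le\int_0^1F(\mathbf x^\theta)\,d\theta\le V+C.$$

Formula (6) produces at most $n$ different templates, and the best of them is within $2C$ of optimal. The theorem also shows that relaxing $\Omega$ to $\bar\Omega$ saves at most a constant.

The lower bound rests on three observations.

- A waiting time is a maximum over how many predecessors one looks back. Any random look-back therefore gives a lower bound that is linear in the preceding gaps.
- We use the look-back of a stationary queue with the patient's own show-up probability. Ties are broken at random, with a weight chosen to match the price $\lambda$.
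- Summing over patients leaves an error controlled by the total variation, in $p$, of the distribution of the look-back. This variation is finite because $\phi^\pm$ are convex in $p$, so a monotone curve crosses each tie at most twice.

## 4. Analysis of Optimal Templates

In this section Assumption 1 holds and $\lambda$ is as in Theorem 1.

### 4.1. How the Rate Depends on Attendance

Let $\mathcal A_K=\{a/q:\ a,q\text{ integers},\ 1\le q\le a\le K\}$. These are the rates of repeating patterns with at most $K$ patients. With $r=r_\lambda(p)$, define the *margin*

$$\gamma(p)=\min\{\lambda-\phi^-(p,r),\ \phi^+(p,r)-\lambda\},$$

omitting the first term if $r=1$. Where the margin is positive, $r_\lambda$ is rational and locally constant.

**Theorem 2.** *On $I$, the function $r_\lambda$ has the following properties.*

*(a) It is continuous and unimodal. If $\lambda\ge0$, it is nonincreasing.*

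*(b) It takes each rational value strictly between its minimum and maximum on an interval of positive length.*

*(c) For every integer $K\ge1$, the set of $p$ with $r_\lambda(p)\notin\mathcal A_K$ or $\gamma(p)<e^{-K}$ is covered by $2K^2$ intervals of length $Ce^{-cK}$. Hence the margin is positive outside a set of Hausdorff dimension zero.*

For example, (3) shows that $r_\lambda(p)=1$ if and only if

$$\frac{c_wp^2}{1-p}-c_Ip\ge\lambda.$$

At price zero, overbooking thus stops at $p=c_I/(c_I+c_w)$. At a negative price it also stops for $p\le-\lambda/c_I$. Patients are then scarce, and the extra bookings go to hours of intermediate attendance.

A real time-of-day effect can also be almost worthless. Fix the ratio $\rho=m/n$ and a probability $\bar p<1/\rho$, and take $\lambda$ strictly between $\phi^-(\bar p,\rho)$ and $\phi^+(\bar p,\rho)$. Then $r_\lambda=\rho$ on a neighborhood of $\bar p$ that does not depend on $n$. For any curve that satisfies Assumption 1 and stays in this neighborhood, a periodic template is within $2C$ of optimal.

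### 4.2. Periodic Patterns

The staircase also governs templates that are not produced by our rule. Given a template, call patient $i$ *regular* if $r_\lambda(p(g_i))$ is a fraction $a/q$ in lowest terms, $i>a$, and

$$\Big|g_i-g_{i-k}-\frac{kq}{a}\Big|<1\qquad\text{for }k=1,\dots,a.\tag{7}$$

The case $k=a$ says that $g_i=g_{i-a}+q$, so the pattern repeats exactly. The other cases say that its $a$ patients are spread over its $q$ slots as evenly as possible.

**Theorem 3.** *Let $\mathbf s\in\Omega$ satisfy $F(\mathbf s)\le\min_\Omega F+D$. Fix $a/q$ in lowest terms and $\gamma_0\in(0,1]$. Among the patients with $r_\lambda(p(g_i))=a/q$ and $\gamma(p(g_i))\ge\gamma_0$, at most $C\varepsilon^{-a}(1+D)/\gamma_0$ are not regular.*

This bound does not depend on $n$. For the linear curves used by Kong et al., it describes almost the whole session.

**Corollary 1.** *If $p$ is affine and nonconstant, then in every optimal template all but $Cn^{1-c}/|p(n)-p(0)|$ slots contain only regular patients.*

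Long patterns contribute very little to the savings.

**Corollary 2.** *For every integer $K\ge C$ there are rates with sum $m$, all but one of them in $\mathcal A_K$, for which (6) with a suitable phase costs at most $\min_\Omega F+C(1+ne^{-cK})$.*

### 4.3. Changes in the Waiting Cost

**Proposition 1.** *Increase $c_w$, keeping the other data fixed, and let $r'_t$ and $R'_t$ be the new rates and cumulative rates. There is a threshold $p_0$ such that $r'_t\ge r_t$ where $p(t)\le p_0$, and $r'_t\le r_t$ where $p(t)\ge p_0$. Consequently $R'_t\ge R_t$ for all $t$ if $p$ is nondecreasing, and $R'_t\le R_t$ for all $t$ if $p$ is nonincreasing.*

Kong et al. (Section 5.2.2) observed this reversal numerically for their robust schedules.

## 5. Conclusion

Under Assumption 1, and up to a bounded loss, the hours of a session interact only through one price per booking. The resulting booking rate moves through a staircase of periodic patterns, and optimal templates follow it.

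We have not estimated the constants, so the results concern long sessions and give no numerical guarantee for a twelve-slot clinic. Random consultation times, gaps longer than one slot, and sessions booked at or above capacity are not covered.

## Appendix A: Properties of the Booking Rate

For $pr<1$, Hoeffding's inequality gives

$$P(rS_k\ge k)\le e^{-2k(1/r-p)^2}.\tag{8}$$

So for each $\delta>0$, the terms of (2) and (3) decay exponentially in $k$, uniformly on $\{p\in I,\ r\ge1,\ pr\le1-\delta\}$. The bound (8) also justifies the termwise differentiation in (3). It shows that $\phi$ is continuous, and that $\phi^\pm(\cdot,r)$ are continuous on $(0,1/r)$.

**Lemma 1.** *The rate $r_\lambda(p)$ is well defined, and it is continuous and nondecreasing in $\lambda$. Equation (5) has a solution $\lambda\ge-c_I$. Every such solution satisfies $\lambda\le C$, and $p\,r_\lambda(p)\le1-c$ for all $p\in I$.*

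*Proof.* The function $\phi(p,\cdot)$ has a corner at every rational in $[1,1/p)$, so it is strictly convex there. The series defining $\phi^-$ is lower semicontinuous on $\{1\le r\le1/p\}$. It is infinite at $r=1/p$, because $P(S_k>kp)\to1/2$. Hence the minimizer exists and is unique, and it is continuous and nondecreasing in $\lambda$.

Let $\Lambda$ be the supremum of $\phi^+$ over $\{p\in I,\ r\ge1,\ pr\le1-\varepsilon\}$. It is finite by (8). At $\lambda=-c_I$ all rates equal 1, so their sum is $n\le m$. For $\lambda>\Lambda$, condition (4) forces $p(t)r_t>1-\varepsilon$ for all $t$, so the sum exceeds $m$. Thus a solution exists, and every solution is at most $\Lambda$.

Finally, the set $\{p\in I,\ 1\le r\le1/p,\ \phi^-(p,r)\le\Lambda\}$ is compact and misses the curve $pr=1$. It contains $(p,r_\lambda(p))$ whenever $r_\lambda(p)>1$. If $r_\lambda(p)=1$, then $p\,r_\lambda(p)\le1-\varepsilon$. Q.E.D.

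From now on write $r(p)=r_\lambda(p)$. Let $\phi^+_K$ denote $\phi^+$ with its series cut off after $k=K$.

**Lemma 2.** *For $\rho\ge1$, the functions $\phi^\pm(\cdot,\rho)$ are convex on $(0,1/\rho)$. On that interval, $\partial_p^2\phi_K^+(p,\rho)\ge2c_w$ for every $K\ge1$.*

*Proof.* Apart from the factor $c_w$, the $k$th term of either series is

$$p\,E[S_k/k;\,S_k\ge h]=p^2B(p),\qquad B(p)=P(S_{k-1}\ge h-1).$$

Here the integer $h$ does not depend on $p$ and satisfies $h\ge k/\rho>kp$. The term is $0$ if $h>k$, and it is $p^2$ if $h=1$. Otherwise $B'(p)$ is a positive multiple of $p^{h-2}(1-p)^{k-h}$, so

$$(p^2B)''=2B+pB'\,\frac{h+2-(k+2)p}{1-p}\ge0.$$

For $\phi^+$, the term $k=1$ equals $p^2$. Q.E.D.

For rational $\rho\ge1$ and $p\in I$, define the *tie weight* $\chi_\rho(p)$ as follows. If $p\rho\ge1$, it is $0$. Otherwise it is the point of $[0,1]$ nearest to

$$\frac{\lambda-\phi^-(p,\rho)}{\phi^+(p,\rho)-\phi^-(p,\rho)}.$$

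**Lemma 3.** *We have $\chi_\rho(p)=1$ if $\rho<r(p)$, and $\chi_\rho(p)=0$ if $\rho>r(p)$. The function $\chi_\rho$ is continuous on $I$ and has total variation at most 2.*

*Proof.* The first statement follows from (4) and convexity in $r$. The function is continuous where $p\rho<1$. By Lemma 1 and the first statement, it vanishes where $p\rho>1-c$. For $v\in[0,1)$,

$$\{p\in I:\chi_\rho(p)>v\}=\{p\in I:\ p\rho<1,\ (1-v)\phi^-(p,\rho)+v\phi^+(p,\rho)<\lambda\}.$$

This is an interval by Lemma 2. So $\chi_\rho$ is unimodal with values in $[0,1]$. Q.E.D.

## Appendix B: Proof of Theorem 1

### B.1. The Random Look-Back

Let $Y,U_1,U_2,\dots$ be independent and uniform on $[0,1)$. For $p\in I$, realize $S_k$ as $\sum_{j\le k}\mathbf 1\{U_j\le p\}$. Let $N^-$ and $N^+$ be the first and last maximizers of $r(p)S_k-k$ over $k\ge0$. They coincide if $r(p)$ is irrational, and $N$ is then their common value. If $r(p)$ is rational, put

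$$N=\begin{cases}N^+&\text{if }Y<\chi_{r(p)}(p),\\ N^-&\text{otherwise.}\end{cases}$$

Define

$$\alpha_j(p)=p\,P(N\ge j),\qquad \eta(p)=(-c_Ip-\lambda)^+,\qquad \psi(p)=\phi(p,r(p))-\lambda r(p).$$

**Lemma 4.** *For $p\in I$,*

$$c_wp\,ES_N-c_Ip=\lambda+\eta(p),\qquad \psi(p)=c_I+\eta(p)-c_w\sum_{j\ge1}\alpha_j(p).$$

*Proof.* The left and right derivatives of $\max_k(rS_k-k)$ in $r$ are $S_{N^-}$ and $S_{N^+}$. By the first line of (2) and monotone convergence,

$$\phi^\pm(p,r(p))=c_wp\,ES_{N^\pm}-c_Ip.$$

If $\lambda$ lies between these two values, the tie weight mixes them to give $\lambda$. In that case $\lambda\ge-c_Ip$, so $\eta(p)=0$. Otherwise $r(p)=1$, $\lambda<\phi^-(p,1)=-c_Ip$ and $N=0$. The first identity holds in both cases.

For the second, substitute the first into

$$\psi(p)=c_wp\,\big(r(p)ES_N-EN\big)+c_I\big(1-p\,r(p)\big)-\lambda r(p),$$

and use $r(p)\eta(p)=\eta(p)$. Q.E.D.

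**Lemma 5.** *The supremum and the total variation of $\alpha_j$ on $I$ are at most $Ce^{-cj}$.*

*Proof.* If $N^+=k$, then $r(p)S_k\ge k$. So $P(N^+=k)\le e^{-ck}$ by (8) and Lemma 1, which bounds the supremum. It remains to bound the variation of $P(N\ge j)$.

Take $p'<p$, and write $r=r(p)$ and $r'=r(p')$. Let $N$ and $N'$ be the look-backs for $p$ and $p'$, built from the same uniforms. Let $\tilde N$ be the index chosen when the walk has parameter $p'$, but the rate and tie weight are those of $p$.

*Step 1: changing the walk.* Lowering the parameter subtracts a nondecreasing sequence from $rS_k-k$. Hence $\tilde N\le N^+$, where $N^+$ refers to $p$. If no $U_l$ with $l\le N^+$ lies in $(p',p]$, the set of maximizers is unchanged and $\tilde N=N$. Given all the indicators $\mathbf 1\{U_l\le p\}$, each $U_l$ lies in $(p',p]$ with probability at most $(p-p')/\varepsilon$. Therefore

$$|P(N\ge j)-P(\tilde N\ge j)|\le\frac{p-p'}{\varepsilon}E[N^+;\,N^+\ge j]\le C(p-p')e^{-cj}.$$

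*Step 2: changing the rate.* Now $\tilde N$ and $N'$ use the same walk $S$, with parameter $p'$. Suppose that $\tilde N=k>l=N'$. Optimality of the two indices gives

$$r(S_k-S_l)\ge k-l\ge r'(S_k-S_l).$$

So $\rho=(k-l)/(S_k-S_l)$ belongs to $\mathcal A_k$ and satisfies $r'\le\rho\le r$. We claim that

$$\chi_\rho(p')\le Y<\chi_\rho(p).$$

If $\rho<r$, then $\chi_\rho(p)=1$. If $\rho=r$, then $l$ is also a maximizer at rate $r$, and a later one was chosen. In both cases $Y<\chi_\rho(p)$. Similarly, if $\rho>r'$, then $\chi_\rho(p')=0$. If $\rho=r'$, then $k$ is also a maximizer at rate $r'$, and an earlier one was chosen. In both cases $Y\ge\chi_\rho(p')$.

The case $N'>\tilde N$ is symmetric. In either case the larger index $k$ satisfies $\max(r,r')S_k\ge k$. This event is independent of $Y$. Its probability is at most $e^{-ck}$, because $p'\max(r,r')\le1-c$. Hence

$$|P(\tilde N\ge j)-P(N'\ge j)|\le\sum_{k\ge j}e^{-ck}\sum_{\rho\in\mathcal A_k}|\chi_\rho(p)-\chi_\rho(p')|.$$

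Sum both steps over consecutive points of any partition of $I$. By Lemma 3 and $|\mathcal A_k|\le k^2$, the total is at most $Ce^{-cj}+\sum_{k\ge j}2k^2e^{-ck}$. Q.E.D.

### B.2. The Lower Bound

Fix $\mathbf s\in\bar\Omega$. Put $p_i=p(g_i)$ and $\sigma_i=s_i$ for $1\le i\le m$. For $i\le0$, add fictitious patients with $p_i=p_1$ and $\sigma_i=1$.

For a given patient $i\ge1$, realize $b_{i-j}$ as $\mathbf 1\{U_j\le p_{i-j}\}$, and let

$$T_k=\sum_{j=1}^kb_{i-j},\qquad G_k=\sum_{j=1}^k\sigma_{i-j}.$$

The fictitious increments $b-\sigma$ are nonpositive, so $W_i=\max_{k\ge0}(T_k-G_k)$. Let $S$ and $N$ be the walk and look-back for $p_i$, built from the same uniforms. Define

$$\Delta_i=E\big[W_i-(T_N-G_N)\big].$$

The random variable in brackets is nonnegative.

**Lemma 6.** *Every $\mathbf s\in\bar\Omega$ satisfies $F(\mathbf s)\ge V-C+c_w\varepsilon\sum_{i=1}^m\Delta_i$.*

*Proof.* By Assumption 1, composing a function on $I$ with the curve $p$ multiplies its total variation by at most $2L$. Since the $g_i$ are ordered, the same bound holds along the sequence $(p_i)$.

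Conditioning on $Y$ and on the increments of $S$, as in Step 1 above, gives

$$ET_N\ge ES_N-\sum_{j\ge1}P(p_{i-j}<U_j\le p_i,\ N\ge j)\ge ES_N-\zeta_i,$$

where $\zeta_i=C\sum_je^{-cj}|p_i-p_{i-j}|$. As $\sum_i|p_i-p_{i-j}|\le2Lj$, we have $\sum_i\zeta_i\le C$.

Also $p_iEG_N=\sum_j\alpha_j(p_i)\sigma_{i-j}$. By Lemma 4,

$$c_wp_iEW_i-c_Ip_i\ge\lambda+\eta(p_i)-c_w\sum_j\alpha_j(p_i)\sigma_{i-j}+c_w\varepsilon\Delta_i-c_w\zeta_i.\tag{9}$$

For each $j$, shift the index $i$ by $j$ and use $0\le\sigma\le1$. The first $j$ terms contribute at most $j\sup\alpha_j$. Replacing $\alpha_j(p_{i+j})$ by $\alpha_j(p_i)$ in the remaining terms costs at most $j$ times the variation of $\alpha_j$ along $(p_i)$. Lemma 5 thus gives

$$\sum_{i=1}^m\alpha_j(p_i)\sigma_{i-j}\le\sum_{i=1}^m\alpha_j(p_i)s_i+Cje^{-cj}.\tag{10}$$

Now $b_i$ is independent of $W_i$, and $n-s_0=\sum_{i\ge1}s_i$. Drop the terms in $W_{m+1}$ from (1). Then apply (9), (10), the inequality $\eta(p_i)\ge s_i\eta(p_i)$ and the second identity of Lemma 4. This yields

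$$F(\mathbf s)\ge\lambda m+\sum_{i=1}^ms_i\,\psi(p(g_i))+c_w\varepsilon\sum_i\Delta_i-C.$$

By Lemmas 4 and 5, the function $\psi\circ p$ has absolute value and total variation at most $C$. The first sum is a Riemann sum for it on $[g_1,n]$, with mesh at most 1 and $g_1\le1$. So this sum and $\sum_{t=0}^{n-1}\psi(p(t))$ are both within $C$ of $\int_0^n\psi(p(t))\,dt$. Finally, $\lambda m+\sum_t\psi(p(t))=V$ by (5). Q.E.D.

### B.3. The Upper Bound

**Lemma 7.** *Let $r_0,\dots,r_{n-1}\ge1$ be any rates with sum $m$ such that $p(t)r_t\le1-c$ and $\sum_t|r_{t+1}-r_t|\le C$. Then the templates (6) satisfy*

$$\int_0^1F(\mathbf x^\theta)\,d\theta\le\sum_t\phi(p(t),r_t)+C.$$

*Proof.* Let $Q_t$ be the number of patients who wait during slot $t$. The overtime is $Q_{n-1}$, and the total waiting time is $\sum_{t<n}Q_t+\binom{Q_{n-1}}2$.

Fix $t$, and let $Z_j$ be the number of patients who attend in slots $t-j+1,\dots,t$. Then

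$$Q_t=\max_{0\le j\le t+1}(Z_j-j).$$

Sums of $x^\theta_u-r_u$ over intervals are at most 1 in absolute value, and $p$ has variation at most $2L$. Summation by parts therefore gives $EZ_j\le(1-c)j+C$ for every $\theta$. Since $Z_j$ is a sum of at most $(1+1/\varepsilon)j$ independent indicators, Hoeffding's inequality gives

$$P(Z_j\ge j)\le Ce^{-cj}.\tag{11}$$

In particular $EQ_{n-1}^2\le C$. As $\int_0^1x_t^\theta\,d\theta=r_t$, it remains to bound $\sum_t\int_0^1EQ_t\,d\theta$.

*Step 1: freezing the parameters.* Consider a second system on all slots $u\le t$, including negative ones. Its show-up probability is $p(t)$ throughout. Its bookings $x'_u$ are given by (6), with the same $\theta$ and with

$$R'_u=R_{t+1}-(t+1-u)r_t.$$

Use one uniform variable for the $h$th booking of slot $u$ in both systems. With primes denoting the second system,

$$Q_t-Q'_t\le\sum_{j=1}^{t+1}(Z_j-Z'_j)^+\,\mathbf 1\{Z_j>j\}.$$

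Call a booking *unmatched* if it is attended in the first system, but missed or not made in the second. Then $(Z_j-Z'_j)^+$ is at most the number of unmatched bookings in the last $j$ slots. Given $\theta$, whether a booking is unmatched depends only on its own uniform. The event $Z_j>j$ requires at least $j$ of the other bookings to be attended, which has probability at most $Ce^{-cj}$ by (11).

The expected number of unmatched bookings in slot $u$ is at most $|x^\theta_u-x'_u|+C|p(u)-p(t)|$. Let $v_{t,j}$ be the sum of the variations of $(r_u)$ and $(p(u))$ over slots $t-j+1,\dots,t$. For $u$ in this range,

$$\int_0^1|x^\theta_u-x'_u|\,d\theta\le|R_u-R'_u|+|R_{u+1}-R'_{u+1}|\le2jv_{t,j}.$$

Hence

$$\int_0^1E(Q_t-Q'_t)\,d\theta\le C\sum_{j=1}^{t+1}j^2e^{-cj}v_{t,j}.$$

Since $\sum_{t\ge j-1}v_{t,j}\le Cj$, these errors sum over $t$ to at most $C$.

*Step 2: the frozen system.* Write $p=p(t)$, $r=r_t$ and $d=1/r$, and treat $\theta$ as uniform. The fractional part $\theta'$ of $R_{t+1}+\theta$ is then uniform too. The last $j$ slots hold $\lceil jr-\theta'\rceil$ bookings. So, almost surely, the $k$th most recent booking lies in the $\lceil(k-1+\theta')d\rceil$th most recent slot. Letting $S_k$ count attendance among the $k$ most recent bookings, we get

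$$Q'_t=\Big(\max_{k\ge1}\big(S_k-\lceil(k-1+\theta')d\rceil\big)\Big)^+=\big\lfloor(b+M-\theta'd)^+\big\rfloor.$$

Here $b=S_1$, and $M$ is distributed as $\max_{k\ge0}(S_k-kd)$. The variables $b$, $M$ and $\theta'$ are independent. Moreover, $(b+M-d)^+$ has the same law as $M$, which has finite second moment by (8).

Let $H(z)=\int_0^z\lfloor y\rfloor\,dy$, so that $H(z+1)-H(z)=z$ for $z\ge0$. Averaging over $\theta'$ gives

$$\int_0^1EQ'_t\,d\theta=rE\big[H(b+M)-H((b+M-d)^+)\big]=rE\big[H(b+M)-H(M)\big]=rp\,EM.$$

Multiplied by $c_w$, this is the waiting term in (2). Q.E.D.

**Proof of Theorem 1.** Lemma 1 gives $\lambda$, and Lemma 6 gives the lower bound. For every real $\rho\ge1$,

$$\{p\in I:r(p)>\rho\}=\{p\in I:\ p\rho<1,\ \phi^+(p,\rho)<\lambda\}.\tag{12}$$

This is an interval by Lemma 2. Thus $r(\cdot)$ is unimodal with values in $[1,1/\varepsilon]$, and $(r_t)$ has variation at most $4L/\varepsilon$. Lemma 7 now gives the upper bound. Q.E.D.

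## Appendix C: Proofs of the Structural Results

**Proof of Theorem 2.** (a) Continuity follows from the continuity of $\phi$, the uniqueness of the minimizer and the bound $p\,r(p)\le1-c$. Unimodality was shown in (12).

The convex function $\phi^+(\cdot,\rho)$ tends to 0 as $p\downarrow0$. So $\phi^+(p',\rho)\le(p'/p)\,\phi^+(p,\rho)$ for $p'<p$. If $\lambda\ge0$, the set (12) is therefore closed downward in $I$, and $r(\cdot)$ is nonincreasing.

(b) For such a rational $\rho$, the continuous function $\chi_\rho$ takes both values 0 and 1. It therefore lies strictly between them on some open interval. There $r(p)=\rho$, by Lemma 3.

(c) Let $p$ belong to the set in question, and put $r=r(p)$. If $r\notin\mathcal A_K$, the two series in (3) agree up to $k=K$. Then $\phi^+(p,r)$ is within $Ce^{-cK}$ of $\lambda$. If instead $\gamma(p)<e^{-K}$, the same is true of $\phi^+(p,r)$, or of $\phi^-(p,r)$ with $r>1$.

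Cut off the relevant series after $k=K$. The result is $\phi_K^+(p,\rho)$, where $\rho$ is the largest member of $\mathcal A_K$ with $\rho\le r$ (for $\phi^+$) or with $\rho<r$ (for $\phi^-$). Thus, for some $\rho\in\mathcal A_K$,

$$p<1/\rho,\qquad|\phi_K^+(p,\rho)-\lambda|\le Ce^{-cK}.$$

A function with second derivative at least $2c_w$ lies within $\delta$ of a given level on at most two intervals, each of length at most $\sqrt{8\delta/c_w}$. Lemma 2 now gives the covering.

The set where the margin vanishes is covered in this way for every $K$. Since $K^2e^{-c\beta K}\to0$ for every $\beta>0$, that set has Hausdorff dimension zero. Q.E.D.

**Proof of Theorem 3.** Theorem 1 and Lemma 6 give $\sum_i\Delta_i\le C(1+D)$. There are only $a\le\varepsilon^{-a}$ indices $i\le a$. It therefore suffices to show that $\Delta_i\ge c\gamma_0\varepsilon^a$ for each patient $i>a$ in question who violates (7).

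Put $r=a/q$, and let (7) fail at $k\le a$. Since $G_k=g_i-g_{i-k}$ is an integer, one of two cases holds:

- (A) $G_k\le h-1$, where $h=\lfloor k/r\rfloor$;
- (B) $G_k\ge h+1$, where $h=\lceil k/r\rceil$.

Case (B) is impossible when $r=1$, because $G_k\le k$. Consider the event $\mathcal E$ on which

- $U_j>1-\varepsilon$ for $j\le k-h$;
- $U_j\le\varepsilon$ for $k-h<j\le k$;
- $rS_l-l<rS_k-k$ for all $l>k$.

The first two conditions have probability $\varepsilon^k$. The third is independent of them and has probability at least $c$. To see this, use (8) to choose an integer $J\le C$ with $P(\max_l(rS_l-l)<J)\ge1/2$. It then suffices that the next $J$ steps are no-shows and that the walk afterward never rises by $J$. Thus $P(\mathcal E)\ge c\varepsilon^a$.

On $\mathcal E$ we have $T_k=S_k=h$. Up to time $k$, the walk $rS_l-l$ takes all its downward steps first. Its only possible maximizers are therefore $0$ and $k$.

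In case (A), $rh-k\le0$, so $N^-=0$. With conditional probability at least $1-\chi_r(p_i)$ we have $N=0$, and then

$$W_i-(T_N-G_N)=W_i\ge h-G_k\ge1.$$

In case (B), $rh-k\ge0$, so $N^+=k$. With conditional probability at least $\chi_r(p_i)$ we have $N=k$, and then

$$W_i-(T_N-G_N)\ge G_k-h\ge1.$$

The margin is at least $\gamma_0$, and $\phi^+-\phi^-\le C$ at $(p_i,r)$. So the conditional probability is at least $c\gamma_0$ in either case. Q.E.D.

**Proof of Corollary 1.** At most $2K^2\big(1+Cne^{-cK}/|p(n)-p(0)|\big)$ slots have $p(t)$ in the set of Theorem 2(c). Apply Theorem 3, with $D=0$ and $\gamma_0=e^{-K}$, to each member of $\mathcal A_K$. It shows that the remaining slots contain at most $CK^2(e/\varepsilon)^K$ patients who are not regular. Now take $K=1+\lfloor\log n/(2\log(e/\varepsilon))\rfloor$. Q.E.D.

**Proof of Corollary 2.** Let $r_t^\downarrow\le r_t\le r_t^\uparrow$ be the nearest members of $\mathcal A_K$. For $K\ge C$ they exist and differ by at most $C/K$, so $p(t)r_t^\uparrow\le1-c$. Both are bounded unimodal functions of $p(t)$, and hence have variation at most $C$ in $t$.

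Use $r_t^\uparrow$ before some slot and $r_t^\downarrow$ after it. Choose that slot, and an intermediate rate in it, so that the sum is $m$. The resulting rates $\tilde r_t$ satisfy the hypotheses of Lemma 7.

If $r_t\in\mathcal A_K$, then $\tilde r_t=r_t$. Otherwise the terms $k\le K$ of (2) are affine on $[r_t^\downarrow,r_t^\uparrow]$. So the slope of $\phi(p(t),r)-\lambda r$ varies by at most $Ce^{-cK}$ on this interval, and the minimum lies in its interior. Hence

$$\phi(p(t),\tilde r_t)-\lambda\tilde r_t\le\psi(p(t))+Ce^{-cK}.$$

Sum over $t$, and apply Lemma 7 and Theorem 1. Q.E.D.

**Proof of Proposition 1.** After division by $c_w$, the rate $r_\lambda(p)$ minimizes

$$p\,E\max_k(rS_k-k)-\ell(p)\,r,\qquad \ell(p)=\frac{c_Ip+\lambda}{c_w}.$$

For fixed $p$, the minimizer is nondecreasing in $\ell(p)$. Increasing $c_w$ replaces $\ell$ by an affine function of smaller slope. The new function lies above the old one to the left of their crossing point $p_0$, and below it to the right. This proves the first claim.

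If the curve is monotone, $r'_t-r_t$ therefore changes sign at most once, and its sum over $t$ is zero. Its partial sums are nonnegative for a nondecreasing curve and nonpositive for a nonincreasing one. Q.E.D.
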